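# Affine Equivariance Survives Cellwise Contamination: Breakdown and Bias on the Simplex and in Euclidean Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cellwise contamination acts along $D$ distinguished directions, and an affine equivariant estimator is not told which they are. Such estimators are generally held to break down at a contamination rate of order $1/D$. We show that this is false under random cellwise contamination. In the fully independent model of Alqallaf, Van Aelst, Yohai and Zamar, the classical Stahel–Donoho estimator and the projection median withstand every rate $\varepsilon<1/2$ in every dimension. On the simplex the Stahel–Donoho breakdown value is exactly $1-2^{-1/2}$ for every number of parts, and a variant attains $1/3$. The reason is an anti-concentration inequality: in any direction, contamination displaces the bulk of the data by at most $O(\sqrt{1+\varepsilon D})$ times its observed spread. The projection median and an accompanying scatter matrix need only $O(D)$ rows, none of which has to be clean. We also determine what equivariance costs. In a model containing both settings, and over a wide range of sample sizes, the minimax coordinatewise error of affine equivariant location estimators has exact order $\sqrt{\varepsilon D}$, against $O(1)$ for unrestricted estimators.

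*MSC 2020:* 62F35, 62H12, 62G35, 60E15

## 1. Introduction

Suppose a laboratory reports $D=50$ element concentrations per soil sample, and each reading is grossly wrong with probability $0.2$. A row is clean with probability $0.8^{50}\approx1.4\times10^{-5}$, so a survey of a thousand samples will most likely contain no clean row. Templ (2026) shows that each wrong reading shifts the isometric log-ratio (ilr) vector along a row of the contrast matrix, and that no choice of coordinates localises all these shifts. He concludes that a robust method has to be built around this geometry.

The geometry matters because an ilr basis is a convention (Egozcue et al., 2003), on which results should not depend. The usual safeguard is affine equivariance. But an affine equivariant estimator sees only a cloud of points and cannot be told where the parts lie in it. The simplex thus raises a basic question in a sharp form: must a cellwise-robust estimator know what the cells are?

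**Two impossibility results (and what they leave open).** The accepted answer is yes. The review of Hubert, Raymaekers and Rousseeuw (2026) states that affine equivariance "cannot be reconciled with robustness under cellwise contamination". Two results support this view.

*(a) Random contamination.* Alqallaf et al. (2009) introduced the fully independent contamination model (FICM). They bounded the breakdown value by $1-(1/2-\delta)^{1/D}$ for affine equivariant estimators that are *$\delta$-consistent at infinity*. This means that the estimator follows a mass $1/2+\delta$ escaping to infinity in all coordinates. They verified the condition for MCD and $S$-estimators, among others.

*(b) Adversarial contamination.* By changing one cell per row, an adversary can move all rows onto a distant hyperplane, and every affine equivariant estimator follows (Raymaekers and Rousseeuw, 2024b; Hubert et al., 2026). This attack coordinates the outlying values with their positions.

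Neither result covers all affine equivariant estimators under random contamination. The field has nevertheless given up equivariance, in the cellwise modification of the Stahel–Donoho estimator (Van Aelst et al., 2011), in filtering methods (Agostinelli et al., 2015) and in the cellwise MCD (Raymaekers and Rousseeuw, 2024a).

We study projection estimators, a class that Templ (2026) explicitly leaves outside his breakdown theorem. They originate with Stahel (1981) and Donoho (1982). The projection median was studied by Tyler (1994), Adrover and Yohai (2002) and Zuo (2003), and non-asymptotically by Depersin and Lecué (2021). Projection-based scatter goes back to Maronna, Stahel and Yohai (1992). These analyses assume a majority of clean rows. Chen and Cherapanamjeri (2023) found a dimension-dependent cost of affine equivariance in a different problem, mean estimation under heavy tails and rowwise corruption. On the probabilistic side, our closest antecedent is a bound of Fox, Kwan and Sauermann (2021) on point probabilities of Bernoulli sums.

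We obtain three groups of results.

(i) **Displacement forces spread** (Section 3). Under cellwise contamination, every slab holding enough of the mass lies within $O(\sqrt{1+\varepsilon D})$ of its own widths from the clean centre (Theorem 3.2 and Proposition 3.4).

(ii) **Dimension-free breakdown values** (Section 4). The Stahel–Donoho estimator of location and scatter has breakdown value exactly $1/2$ in $\mathbb R^D$ and $1-2^{-1/2}$ on the simplex, where a variant attains $1/3$ (Theorem 4.3). The same holds for the projection median with a maximum-determinant scatter matrix, and for this pair $O(D)$ rows suffice (Corollary 4.2). In Templ's model with normal clean data, a further equivariant functional withstands every $\varepsilon<1/2$ (Proposition 4.5).

(iii) **The price of equivariance** (Section 5). No affine equivariant estimator improves on the order $\sqrt{\varepsilon D}$ of the projection median's error (Theorem 5.2 and Corollary 5.3). Within the FICM itself this is true up to a factor $\sqrt{\ln n}$ for fixed $\varepsilon$.

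Section 2 fixes the model and the estimators, and Section 6 discusses the assumptions and what remains open.

## 2. Cellwise contamination and projection estimators

We fix $D\ge2$ and treat Euclidean and compositional data together.

### 2.1 Coordinates and elementary directions

**Definition 2.1 (Coordinates).** A row of cells $x\in\mathbb R^D$ is analysed through $w=V^\top x\in\mathbb R^q$. Put $v_j=V^\top e_j$.

- In *Euclidean space*, $q=D$ and $V=I_D$. Put $k=1$ and $\mathcal U=\{e_1,\dots,e_D\}$.
- On the *simplex*, $x_j$ is the logarithm of part $j$ and $q=D-1$. The contrast matrix satisfies $V^\top V=I_q$ and $VV^\top=I_D-D^{-1}\mathbf 1\mathbf 1^\top$, so $w$ is the ilr vector. Put $k=2$ and $\mathcal U=\{v_i-v_j:i\ne j\}$.

We call the members of $\mathcal U$ *elementary directions*. They span $\mathbb R^q$, and on the simplex they give the pairwise log-ratios. Say that $u$ *involves* cell $j$ if $u^\top v_j\ne0$. An elementary direction involves exactly $k$ cells. Every $u\neq0$ involves at least $k$ cells, because $Vu$ is nonzero and, on the simplex, sums to zero.

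### 2.2 Cellwise contamination model

**Definition 2.2 (Contamination neighbourhood).** Let $F$ be a distribution on $\mathbb R^q$ that gives mass zero to every hyperplane. For $0<\varepsilon<1$, let $\mathcal N_\varepsilon(F)$ be the set of laws of

$$W=Y+\sum_{j=1}^D B_jZ_jv_j .$$

Here $Y\sim F$, and the joint law of $(Y,Z_1,\dots,Z_D)$ is otherwise arbitrary. The $B_j$ are independent Bernoulli$(\varepsilon)$ variables, independent of $(Y,Z)$.

**Remark 2.3 (Models covered).** In Templ's model the $Z_j$ are i.i.d. logarithms of contamination factors, independent of $Y$. In the FICM a hit cell is replaced by $Z_j'$, where the vector $Z'$ is independent of the clean row. Then $Z_j$ is $Z'_j$ minus the clean cell, and on the simplex we apply this replacement to the log-parts. Unequal rates below $\varepsilon$ are obtained by setting $Z_j=0$ at random.

A *slab* is a set $H(u,c,h)=\{w:|u^\top w-c|\le h\}$ with $u\ne0$ and $h\ge0$.

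**Lemma 2.4 (Compactness).** *Let $Q_m\to Q$ weakly, where every hyperplane has $Q$-mass less than $\alpha\in(0,1)$. There is $b<\infty$ such that, for all large $m$, every slab with $\|u\|=1$ and $Q_m$-mass at least $\alpha$ has $|c|\le h+b$ and $h\ge1/b$.*

*Proof.* By tightness a fixed ball has $Q_m$-mass above $1-\alpha$. It meets every such slab, which gives the first bound. If the second fails for every $b$, then along a subsequence $h_m\to0$ and $(u_m,c_m)\to(u,c)$. The portmanteau theorem gives $Q(H(u,c,h))\ge\alpha$ for all $h>0$, hence for $h=0$. This is a contradiction. ∎

Fix a reference centre $\mu$ and a positive definite $\Sigma$, and put $\sigma(u)=(u^\top\Sigma u)^{1/2}$. By tightness and Lemma 2.4, for each $\eta\in(0,1)$ there are $0<r\le1\le R$ such that, for all $u\ne0$ and $c$,

$$\Pr\{|u^\top(Y-\mu)|>R\sigma(u)\}\le\eta,\qquad \Pr\{|u^\top Y-c|\le r\sigma(u)\}\le\eta. \tag{1}$$

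For normal $F$ we take $\mu$ and $\Sigma$ to be its mean and covariance. Then $r=\eta$ and $R=\eta^{-1/2}$ work in every dimension. Location error is measured by

$$\operatorname{err}(w)=\max_{u\in\mathcal U}\frac{|u^\top(w-\mu)|}{\sigma(u)},$$

the largest standardised error in a coordinate or a pairwise log-ratio. It is a norm of $w-\mu$.

### 2.3 Projection estimators

A location–scatter pair $(T,S)$ is *affine equivariant* if every invertible map $w\mapsto\mathbf Aw+\mathbf b$ of the data transforms it into $(\mathbf AT+\mathbf b,\mathbf AS\mathbf A^\top)$.

**Definition 2.5 (Slab systems).** For a distribution $Q$, the *MAD system*, of level $\alpha=1/2$, consists of the slabs $H(u,\operatorname{med}_Q(u^\top W),\operatorname{MAD}_Q(u^\top W))$ with $u\ne0$. Non-unique medians are taken at the midpoint. The *full system* of level $\alpha\in(0,1)$ consists of all slabs of $Q$-mass at least $\alpha$. We write $\mathcal H(Q)$ for either system.

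Both systems are affine equivariant and have two properties.

- **(S1)** Every slab in $\mathcal H(Q)$ has $Q$-mass at least $\alpha$.
- **(S2)** If $Q(H(u,c,h))>\alpha$, then $\mathcal H(Q)$ contains some $H(u,c',h')$ with $h'\le2h$.

For the MAD system, (S2) holds because the median lies in $[c-h,c+h]$.

**Definition 2.6 (Estimators).** Call $Q$ *regular* if every hyperplane has $Q$-mass less than $\alpha$. For regular $Q$ define the outlyingness

$$O(w;Q)=\sup\{|u^\top w-c|/h: H(u,c,h)\in\mathcal H(Q)\}.$$

1. The *projection median* $T_{\rm P}$ is the centroid of the set of minimisers of $O(\cdot\,;Q)$.
2. The *maximum-determinant scatter* $S_{\rm P}$ maximises $\det S$ over the positive semidefinite $S$ with $u^\top Su\le h^2$ for every $H(u,c,h)\in\mathcal H(Q)$.
3. The *Stahel–Donoho pair* $(T_{\rm SD},S_{\rm SD})$ is the mean and covariance of the probability measure proportional to $\omega(O(w;Q))\,Q(dw)$. Here $\omega:[0,\infty)\to(0,1]$ is nonincreasing and $x^2\omega(x)$ is bounded.

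With the MAD system, items 1 and 3 are the classical estimators. A usual weight is $\omega(x)=\min(1,x_0^2/x^2)$ (Maronna and Yohai, 1995). Item 2 is the maximal ellipsoid of John (1948) in the intersection of the centred slabs.

By Lemma 2.4 and (S2), $O$ is finite, convex and coercive. For the same reasons the feasible set in item 2 is compact, convex and contains a positive definite matrix. Since $\ln\det$ is strictly concave, $S_{\rm P}$ is unique. Both pairs are therefore well defined, and they are affine equivariant by construction. At an elliptical $F$ they return the centre and a multiple of the shape matrix, by symmetry. Neither pair uses $V$.

## 3. Propagation through a single direction

Given $(Y,Z)$, contamination shifts $u^\top W$ by $\sum_ja_jB_j$, where $a_j=Z_ju^\top v_j$. We show that such a sum cannot concentrate far from zero, whatever its coefficients. Write $\zeta_J=\sum_{j\in J}a_jB_j$ and $\zeta=\zeta_{\{1,\dots,D\}}$, and put

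$$\tau(\varepsilon)=\max_{i\ge1}\ i\varepsilon(1-\varepsilon)^{i-1}.$$

On $[1/(i+1),1/i]$ the maximum is attained by the $i$th term, which increases strictly there. Hence $\tau$ is strictly increasing, and $\tau(1/(i+1))=(i/(i+1))^i$. In particular,

$$\tau>1/e,\qquad \tau(1/2)=1/2,\qquad \tau(1/3)=4/9. \tag{2}$$

### 3.1 Sums with few terms

The case $h=0$ of the next lemma is contained in Lemma 3.4 of Fox, Kwan and Sauermann (2021), and we adapt their induction.

**Lemma 3.1 (Few terms).** *For $c\ne0$ and $h\ge0$,*

$$\Pr(|\zeta_J-c|\le h)\le\tau(\varepsilon)+3(1+2\varepsilon)^{|J|}\,h/|c|.$$

*Proof.* We use induction on $|J|$. We may assume $c>0$ and $h<c/3$.

Suppose first that $|a_j-c|<c/3$ for all $j\in J$, which includes the case $J=\emptyset$. With no hit the sum is zero, and with two or more hits it exceeds $4c/3$. The event therefore requires exactly one hit, and has probability at most $\tau(\varepsilon)$.

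Otherwise choose $j\in J$ with $|c-a_j|\ge c/3$ and condition on $B_j$. The remaining sum has target $c$ or $c-a_j$. By induction the probability is at most

$$\tau(\varepsilon)+3(1+2\varepsilon)^{|J|-1}h\Big(\frac{1-\varepsilon}{c}+\frac{3\varepsilon}{c}\Big),$$

which is the stated bound. ∎

### 3.2 Displacement forces spread

To remove the exponential factor we use the concentration inequality of Esseen (1968). For independent $\xi_j$ with symmetrisations $\tilde\xi_j$, and $\lambda>0$,

$$\sup_x\Pr\Big(x\le\sum_j\xi_j\le x+\lambda\Big)\le C_E\Big(\sum_j\mathbb E\min(\tilde\xi_j^2/\lambda^2,1)\Big)^{-1/2}, \tag{3}$$

where $C_E$ is an absolute constant.

**Theorem 3.2 (Anti-concentration away from zero).** *There is an absolute constant $C_0$ such that, for $\varepsilon\le1/2$, all real $a_1,\dots,a_D$, $c\ne0$ and $h\ge0$,*

$$\Pr(|\zeta-c|\le h)\le\tau(\varepsilon)+C_0\sqrt{1+\varepsilon D}\;\frac{h}{|c|}.$$

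*Proof.* By Lemma 3.1 we may assume $h>0$. By (2) we may assume that the probability exceeds $1/e$.

*Step 1: Few coefficients are large.* The symmetrisation of $a_jB_j$ has modulus $|a_j|$ with probability at least $2\varepsilon(1-\varepsilon)\ge\varepsilon$. So (3) with $\lambda=2h$ gives

$$\varepsilon\sum_j\min\{a_j^2/(4h^2),1\}\le C_1:=e^2C_E^2.$$

With $J=\{j:|a_j|>2h\}$ we obtain $\varepsilon|J|\le C_1$ and $\varepsilon\sum_{j\notin J}a_j^2\le4C_1h^2$.

*Step 2: Small coefficients produce little drift.* Put $\zeta'=\zeta-\zeta_J$. By Cauchy–Schwarz,

$$\mathbb E|\zeta'|\le\varepsilon\sum_{j\notin J}|a_j|\le2h\sqrt{C_1\varepsilon D}.$$

Hence $\Pr(|\zeta'|>|c|/2)\le4\sqrt{C_1\varepsilon D}\,h/|c|$.

*Step 3: Large coefficients miss the target.* Condition on a value of $\zeta'$ with $|\zeta'|\le|c|/2$. Apply Lemma 3.1 to $\zeta_J$ with target $c-\zeta'$. Since $(1+2\varepsilon)^{|J|}\le e^{2C_1}$, the conditional probability is at most $\tau(\varepsilon)+6e^{2C_1}h/|c|$. Adding the bound of Step 2 proves the theorem. ∎

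**Remark 3.3 (Both terms are needed).** The value $\tau(\varepsilon)$ is attained at $h=0$ when a suitable number of coefficients equal $c$ and the rest vanish. For the second term take all $a_j=1$, $c=\varepsilon D$ and $h=2\sqrt{\varepsilon D}$. Chebyshev's inequality then gives probability at least $3/4$.

### 3.3 Heavy slabs

**Proposition 3.4 (Heavy slabs lie near the clean centre).** *Let $\varepsilon\le1/2$ and $P\in\mathcal N_\varepsilon(F)$. Let $\eta,r,R$ satisfy (1), and put*

$$\Lambda=\frac{2C_0R}{r\eta}\sqrt{1+\varepsilon D}.$$

*Every slab with $P(H(u,c,h))\ge\tau(\varepsilon)+3\eta$ satisfies*

$$\sigma(u)\le\Lambda h,\qquad|u^\top\mu-c|\le\Lambda h. \tag{4}$$

*If $Z$ is independent of $Y$, then also $\sigma(u)\le h/r$.*

*Proof.* Put $K=C_0\sqrt{1+\varepsilon D}/\eta$ and condition on $(Y,Z)$. Where $|c-u^\top Y|>Kh$, Theorem 3.2 bounds the conditional probability of the slab by $\tau(\varepsilon)+\eta$. The event $\{|u^\top Y-c|\le Kh\}$ therefore has probability at least $2\eta$.

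By the second part of (1), $Kh>r\sigma(u)$. By the first part, the event meets $\{|u^\top(Y-\mu)|\le R\sigma(u)\}$. Hence $|u^\top\mu-c|\le Kh+R\sigma(u)\le(2R/r)Kh$, which proves (4).

If $Z$ is independent of $Y$, condition on $(B,Z)$ instead. Then (1) shows that a slab with $h\le r\sigma(u)$ has mass at most $\eta$. ∎

**Example 3.5 (Worked example: two Euclidean cells).** Let $\varepsilon=0.4$ and $Z_1=Z_2=t$, with $t$ so large that $Y$ is negligible. Only 36% of the rows are clean. The sum $W_1+W_2$ takes the values $0,t,2t$ with probabilities $0.36$, $0.48$ and $0.16$. Its median is $t$, but so is its MAD, and the origin has outlyingness one in this direction. Along the two axes, the median and the MAD stay bounded as $t\to\infty$. The damaged direction raises no objection to the true centre, while the axes reject every distant point.

## 4. Breakdown values under cellwise contamination

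The *cellwise breakdown value* $\varepsilon^*(T,S;F)$ is the infimum of those $\varepsilon$ for which

$$\sup_{P\in\mathcal N_\varepsilon(F)}\big\{\|T(P)\|+\operatorname{tr}S(P)+\operatorname{tr}S(P)^{-1}\big\}=\infty,$$

where an undefined value counts as infinite. This is the notion of Alqallaf et al. (2009), extended to explosion and implosion of scatter. It differs from Templ's finite-sample value, for which cells are placed adversarially.

### 4.1 Uniform bounds

**Theorem 4.1 (Uniform bounds for projection estimators).** *Take a slab system of level $\alpha$, and suppose that for some $\eta>0$,*

$$\tau(\varepsilon)+4\eta\le\alpha\le(1-\varepsilon)^k-4\eta. \tag{5}$$

*Let $P\in\mathcal N_\varepsilon(F)$, and let $Q$ satisfy $|Q(H)-P(H)|\le\eta$ for all slabs $H$. Then $Q$ is regular, and with $r,R,\Lambda$ as in Proposition 3.4:*

(i) *for all $w$,*
$$\frac{\operatorname{err}(w)}{2R}-\Lambda\ \le\ O(w;Q)\ \le\ \Lambda\big(1+\|\Sigma^{-1/2}(w-\mu)\|\big);$$

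(ii) $\operatorname{err}(T_{\rm P}(Q))\le4R\Lambda$;

(iii) *$u^\top S_{\rm P}(Q)u\le4R^2\sigma(u)^2$ for all $u\in\mathcal U$, and $\operatorname{tr}(S_{\rm P}(Q)^{-1}\Sigma)\le q\Lambda^2$.*

*If $Z$ is independent of $Y$, the last bound can be replaced by $q/r^2$.*

*Proof.* Since $\tau(\varepsilon)\ge\varepsilon$, condition (5) implies $\varepsilon<1/2$ and $\eta\le1/8$.

*Step 1: No direction rejects the centre.* A slab of $Q$-mass at least $\alpha$ has $P$-mass at least $\tau(\varepsilon)+3\eta$, so it satisfies (4). In particular $h>0$, and $Q$ is regular. Moreover,

$$|u^\top w-c|\le|u^\top\mu-c|+\sigma(u)\|\Sigma^{-1/2}(w-\mu)\|.$$

With (S1) and (4), this gives the upper bound in (i).

*Step 2: Elementary directions reject distant points.* Let $u\in\mathcal U$. With probability $(1-\varepsilon)^k$, none of the cells it involves is hit. Hence $H(u,u^\top\mu,R\sigma(u))$ has $Q$-mass at least $(1-\varepsilon)^k-2\eta>\alpha$. By (S2), $\mathcal H(Q)$ contains a slab $H(u,c,h)$ with $h\le2R\sigma(u)$. Using (4),

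$$O(w;Q)\ge\frac{|u^\top(w-\mu)|}{h}-\Lambda\ge\frac{|u^\top(w-\mu)|}{2R\sigma(u)}-\Lambda .$$

This completes (i). Since $O(T_{\rm P};Q)\le O(\mu;Q)\le\Lambda$, part (ii) follows.

*Step 3: Scatter.* The slabs of Step 2 give the first bound in (iii). By (4), $S_0=\Sigma/\Lambda^2$ is feasible. The derivative of $x\mapsto\ln\det\{(1-x)S_{\rm P}+xS_0\}$ at zero is therefore nonpositive. That derivative equals $\operatorname{tr}(S_{\rm P}^{-1}S_0)-q$. If $Z$ is independent of $Y$, use $S_0=r^2\Sigma$. ∎

The tolerance in $Q$ absorbs both sampling error and rowwise outliers.

**Corollary 4.2 (Samples without clean rows).** *In Euclidean space, fix $\varepsilon_0<1/2$ and use the MAD system. On the simplex, fix $\varepsilon_0<1/3$ and use the full system of level $4/9$. There are $C,\gamma>0$, depending only on $\varepsilon_0$, with the following property.*

*Let $F$ be normal, $\varepsilon\le\varepsilon_0$ and $\delta\in(0,1)$. Draw $n\ge C(D+\ln(1/\delta))$ independent rows from any $P\in\mathcal N_\varepsilon(F)$, and replace up to $\gamma n$ of them arbitrarily. With probability at least $1-\delta$, the sample estimates satisfy*

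$$\operatorname{err}(T_{\rm P})\le C\sqrt{1+\varepsilon D},\qquad\max_{u\in\mathcal U}\frac{u^\top S_{\rm P}u}{u^\top\Sigma u}\le C,\qquad\frac{\operatorname{tr}(S_{\rm P}^{-1}\Sigma)}q\le C(1+\varepsilon D).$$

*In Templ's model the last bound holds with $C$ alone.*

*Proof.* By (2), some $\eta=\eta(\varepsilon_0)$ satisfies (5) for all $\varepsilon\le\varepsilon_0$. For normal $F$, the constants $r$ and $R$ depend only on $\eta$. Slabs are intersections of two halfspaces, so they form a class of VC dimension $O(D)$. By the VC inequality (Vershynin, 2018, Section 8.3) and the bounded differences inequality, with probability at least $1-\delta$ the empirical law $P_n$ satisfies

$$\sup_H|P_n(H)-P(H)|\le C'\sqrt{(D+\ln(1/\delta))/n},$$

where $C'$ is absolute. This is at most $\eta/2$ for large $C$. Take $\gamma=\eta/2$ and apply Theorem 4.1. ∎

On the simplex, the middle bound says that no entry of the variation matrix is inflated by more than a constant factor.

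### 4.2 Exact breakdown for specific estimators

**Theorem 4.3 (Dimension-free breakdown).** *Take a slab system of level $\alpha\ge(k/(k+1))^k$. For every $D\ge2$ and every $F$,*

$$\varepsilon^*(T_{\rm SD},S_{\rm SD};F)=\varepsilon^*(T_{\rm P},S_{\rm P};F)=1-\alpha^{1/k}.$$

*Thus the MAD system gives $1/2$ in Euclidean space and $1-2^{-1/2}\approx0.293$ on the simplex. The full system of level $4/9$ gives $1/3$ on the simplex. The values are unchanged if contamination is restricted to the FICM or to Templ's model.*

*Proof.* *Lower bound.* Let $\varepsilon<1-\alpha^{1/k}$. Then $\varepsilon<1/(k+1)$, so $\tau(\varepsilon)<\alpha<(1-\varepsilon)^k$ by (2). Hence Theorem 4.1 applies with $Q=P$, and its constants do not depend on $P$. As $\mathcal U$ spans $\mathbb R^q$, parts (ii) and (iii) settle $(T_{\rm P},S_{\rm P})$.

For the Stahel–Donoho pair, part (i) gives

$$\omega(O(w;P))\operatorname{err}(w)^2\le4R^2\sup_x\omega(x)(x+\Lambda)^2<\infty .$$

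The unnormalised weighted moments of orders one and two are therefore uniformly bounded.

Choose $\rho$ with $\Pr(\|\Sigma^{-1/2}(Y-\mu)\|\le\rho)\ge1/2$. When this event occurs and no cell is hit, part (i) shows that the weight is at least $\omega_0=\omega(\Lambda(1+\rho))>0$. The total weight thus lies between $\omega_0(1-\varepsilon)^D/2$ and $1$. So $T_{\rm SD}$ and $\operatorname{tr}S_{\rm SD}$ are uniformly bounded. Applying (1) with $c=u^\top T_{\rm SD}$ gives

$$u^\top S_{\rm SD}u\ge\omega_0(1-\varepsilon)^D(1/2-\eta)\,r^2\sigma(u)^2\quad\text{for all }u,$$

which excludes implosion.

*Upper bound.* Let $(1-\varepsilon)^k<\alpha$. Shift each hit cell by $tN_j$, or replace it by $tN_j$, where the $N_j$ are independent standard normal variables. The first choice lies in Templ's model and the second in the FICM. In both cases the law $Q_t$ of $W/t$ converges, as $t\to\infty$, to the law $Q_\infty$ of $\sum_jB_jN_jv_j$.

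Every $u\ne0$ involves at least $k$ cells, and its projection has a continuous conditional law once one of them is hit. Hyperplanes therefore have $Q_\infty$-mass at most $(1-\varepsilon)^k<\alpha$. By Lemma 2.4, for large $t$ the matrix $b^{-2}I$ is feasible at $Q_t$, and $O(w;Q_t)\le1+b^2+b\|w\|$.

The first fact gives $\det S_{\rm P}(Q_t)\ge b^{-2q}$. The second bounds the weights from below on bounded sets. As $Q_\infty$ is not a point mass, it charges two open balls at positive distance from each other. Hence $\liminf_t\operatorname{tr}S_{\rm SD}(Q_t)>0$. By equivariance the scatter matrices at the law of $W$ are $t^2$ times those at $Q_t$, so both explode. ∎

**Remark 4.4 (Interpretation).** No translation equivariant estimator exceeds $1/2$ on $\mathcal N_\varepsilon(F)$: at $\varepsilon=1/2$, the laws of $Y+tB_1v_1$ and $Y-tB_1v_1$ differ by the translation $tv_1$. The Euclidean value is therefore optimal.

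Theorem 4.3 is compatible with the theorem of Alqallaf et al. (2009), and shows that its hypothesis of consistency at infinity cannot be removed. A projection estimator may stay in place while most rows escape.

Regression coefficients computed from either pair are regression, scale and affine equivariant. They too remain bounded below the breakdown value.

### 4.3 One half on the simplex

Independent contamination factors allow the gap between $1/3$ and $1/2$ to be closed at the population level. The construction uses the phase of the characteristic function, a device familiar from mean-shift contamination (Kotekal and Gao, 2024).

**Proposition 4.5 (Independent shifts).** *There is an affine equivariant pair of functionals that equals $(\mu,\Sigma)$ at every $F=N(\mu,\Sigma)$ and has the following property. For each $\varepsilon<1/2$, it does not break down over the members of $\mathcal N_\varepsilon(F)$ with $Y,Z_1,\dots,Z_D$ mutually independent.*

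*Proof.* Consider the laws whose characteristic function $\phi$ has no zeros and satisfies $\int(1+\|x\|^2+\vartheta(x)^2)|\phi(x)|^2dx<\infty$. Here $\vartheta$ is the continuous argument of $\phi$ with $\vartheta(0)=0$. Let $\xi$ have density proportional to $|\phi|^2$, and define

$$S=(2\,\mathbb E\,\xi\xi^\top)^{-1},\qquad T=2S\,\mathbb E[\xi\,\vartheta(\xi)].$$

The map $w\mapsto\mathbf Aw+\mathbf b$ turns $\xi$ into $\mathbf A^{-\top}\xi$ and $\vartheta(x)$ into $x^\top\mathbf b+\vartheta(\mathbf A^\top x)$. This gives equivariance. At $F$ we have $\xi\sim N(0,(2\Sigma)^{-1})$ and $\vartheta(x)=x^\top\mu$, so $(T,S)=(\mu,\Sigma)$.

Contamination multiplies $\phi$ by the $D$ factors $1-\varepsilon+\varepsilon\,\mathbb E\exp(iZ_jx^\top v_j)$. Each has modulus at most one and real part at least $1-2\varepsilon$. Hence $|\vartheta(x)-x^\top\mu|\le D\pi/2$. Also, the density of $\xi$ changes by a factor in $[\kappa,1/\kappa]$, where $\kappa=(1-2\varepsilon)^{2D}$. It follows that $\kappa\Sigma\preceq S\preceq\Sigma/\kappa$, and that $T-\mu=2S\,\mathbb E[\xi\{\vartheta(\xi)-\xi^\top\mu\}]$ is uniformly bounded. ∎

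## 5. The price of affine equivariance

We now show that the factor $\sqrt{\varepsilon D}$ in Corollary 4.2 is unavoidable. We construct a contaminated law that is almost invariant under an affine reflection, where the reflection moves the clean centre a long way. Estimators in this section are defined on all samples. At irregular samples we let $T_{\rm P}$ be the sample mean.

### 5.1 A distribution with a hidden symmetry

Let $m=D-3$ and $\varepsilon\le1/2$, and assume

$$8\ln(100n)\le\varepsilon m. \tag{6}$$

Put

$$A=2\sqrt{\ln(100n)},\qquad\beta=(2\varepsilon m)^{-1/2},\qquad p_0=\varepsilon/3,\qquad\Delta=\beta mp_0=\sqrt{\varepsilon m/18}.$$

Then $A\ge4$, and (6) says that $2A\beta\le1$. Define

$$p(l)=\frac{p_0e^{\beta l}}{1-p_0+p_0e^{\beta l}},\qquad\Gamma(l)=m\ln(1-p_0+p_0e^{\beta l})-\Delta l .$$

We have $\Gamma(0)=\Gamma'(0)=0$ and $\Gamma''=m\beta^2p(1-p)$. For $|l|\le2A$ it follows that

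$$p(l)\le ep_0\le\varepsilon,\qquad0\le\Gamma''(l)\le\tfrac12,\qquad|\Gamma'''(l)|\le\tfrac\beta2,\qquad0\le\Gamma(l)\le\tfrac{l^2}4. \tag{7}$$

Let $L$ have density proportional to $e^{-l^2/2+\Gamma(l)}$ on $[-A,A]$. Given $L$, let $M_4,\dots,M_D$ be independent Bernoulli$(p(L))$ variables. Let $U$ be a centred nondegenerate normal vector in $\mathbb R^D$, independent of $(L,M)$, whose law is invariant under exchanging the first two coordinates. For $a,t>0$ define the row of cells

$$X=aL(e_1-e_2)+t\sum_{j\ge4}M_je_j+U. \tag{8}$$

Write $\operatorname{osc}(x)=\max_{i,j}|x_i-x_j|$.

**Lemma 5.1 (Hidden symmetry).** *Fix $a$ and the law of $U$. For all large $t$, every affine equivariant location estimator $T_n$, computed from $n$ independent copies of $V^\top X$, satisfies*

$$\Pr\{\operatorname{osc}(VT_n)<a\Delta\}\le0.525.$$

*Proof.* *Step 1: A reflection of $L$.* Put $\theta=\beta\sum_jM_j-\Delta$ and $L'=2\theta-L$. The joint density of $(L,M)$ is proportional to

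$$\mathbf 1\{|l|\le A\}\;e^{-l^2/2+\theta l}\prod_jp_0^{M_j}(1-p_0)^{1-M_j}.$$

Apart from the indicator, it is invariant under $l\mapsto2\theta-l$. The total variation distance between $(L,M)$ and $(L',M)$ is therefore $\Pr(|L'|>A)$.

For $\lambda=\pm A/2$ we have $\mathbb E[e^{2\lambda\theta}\mid L=l]=e^{\Gamma(l+2\lambda)-\Gamma(l)}$. The normalising constant of the density of $L$ is at least $\int_{-4}^4e^{-l^2/2}dl\ge2$. By (7),

$$\mathbb Ee^{\lambda L'}\le\frac12\int_{-A}^Ae^{-l^2/2-\lambda l+(l+2\lambda)^2/4}\,dl\le\sqrt\pi\,e^{\lambda^2}.$$

Markov's inequality gives $\Pr(|L'|>A)\le2\sqrt\pi\,e^{-A^2/4}\le0.04/n$.

*Step 2: An affine map realises the reflection.* Define

$$\theta_t(x)=\frac\beta t\sum_{j\ge4}(x_j-x_3)-\Delta,\qquad g_t(x)=\big(x_2+2a\theta_t(x),\ x_1-2a\theta_t(x),\ x_3,\dots,x_D\big).$$

The map $g_t$ is an affine involution, and $g_t(x+c\mathbf 1)=g_t(x)+c\mathbf 1$. It therefore induces an affine involution of the coordinates $V^\top x$ in both settings. Substituting (8),

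$$g_t(X)=aL'(e_1-e_2)+t\sum_{j\ge4}M_je_j+U_t .$$

Here $U_t$ is obtained from $U$ by exchanging the first two coordinates and adding $2a\beta t^{-1}\sum_{j\ge4}(U_j-U_3)(e_1-e_2)$. It is centred normal and independent of $(L,M)$, and its covariance tends to that of $U$. So its law converges to that of $U$ in total variation. For large $t$, the laws of $X$ and $g_t(X)$ are within $0.05/n$, and the laws of the corresponding samples are within $0.05$.

*Step 3: The map moves the centre.* Let $E=\{x:\operatorname{osc}(x)<a\Delta\}$. Uniformly on $E$ we have $\theta_t\to-\Delta$. Since

$$g_t(x)_1-g_t(x)_2=x_2-x_1+4a\theta_t(x),$$

the sets $E$ and $g_t(E)$ are disjoint for large $t$. Both are invariant under adding multiples of $\mathbf 1$. Equivariance and Step 2 now give

$$\Pr(VT_n\in E)\le\Pr(VT_n\in g_t(E))+0.05\le1.05-\Pr(VT_n\in E).$$

This is the claim. ∎

### 5.2 Tightness of the bound

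**Theorem 5.2 (Lower bound for all affine equivariant estimators).** *Let $F=N(0,I_q)$, $\varepsilon\le1/2$ and $m=D-3$, in Euclidean space or on the simplex. Let $T_n$ be any affine equivariant location estimator based on $n$ independent rows.*

(a) *If $8\ln(100n)\le\varepsilon m^{1/3}$, there is $P\in\mathcal N_\varepsilon(F)$ under which, with probability at least $2/5$,*
$$\operatorname{err}(T_n)\ge\frac{\sqrt{\varepsilon m}}{20}.$$

(b) *If $8\ln(100n)\le\varepsilon m$, there is $P$ in the FICM under which, with probability at least $2/5$,*
$$\operatorname{err}(T_n)\ge\frac{\varepsilon}{20}\sqrt{\frac{\varepsilon m}{\ln(100n)}}.$$

*Proof.* Both hypotheses imply (6). We realise the law (8) by contaminating normal data, exactly in (b) and approximately in (a).

For $|x|\le\varepsilon$, the density ratio of $N(y+x,1+\varepsilon)$ to $N(y,1)$ has minimum $(1+\varepsilon)^{-1/2}e^{-x^2/(2\varepsilon)}\ge e^{-\varepsilon}\ge1-\varepsilon$. There is thus a probability measure $\nu_{y,x}$ with

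$$N(y+x,1+\varepsilon)=(1-\varepsilon)N(y,1)+\varepsilon\nu_{y,x}. \tag{9}$$

Note also that at the clean law $N(0,\sigma_0^2I_q)$,

$$\operatorname{err}(w)\ge\operatorname{osc}(Vw)/(2\sigma_0). \tag{10}$$

*Part (b).* Take $a=\varepsilon/A$, so that $|aL|\le\varepsilon$. Let the clean cells be $N(0,I_D)$. Independently of them draw $L$, and then conditionally independent replacement values

$$Z_1'\sim\nu_{0,aL},\qquad Z_2'\sim\nu_{0,-aL},\qquad Z_3'\sim N(0,1),$$

$$Z_j'\sim\frac{p(L)}\varepsilon N(t,1)+\Big(1-\frac{p(L)}\varepsilon\Big)N(0,1)\qquad(j\ge4).$$

The last mixture is well defined by (7). By (9), the observed row has exactly the law (8), with $U\sim N(0,\operatorname{diag}(1+\varepsilon,1+\varepsilon,1,\dots,1))$. Lemma 5.1 and (10) give error at least $a\Delta/2$ with probability at least $0.475$. Since $4\sqrt{18}<20$, this proves (b).

*Part (a), Step 1: $L$ is almost normal.* Put $s^2=1/(1-\Gamma''(0))\in[1,2]$. Let $\Phi_A$ be the distribution function of $N(0,s^2)$ conditioned on $[-A,A]$, and let $\Phi_L$ be that of $L$. By (7),

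$$|\Gamma(l)-\Gamma''(0)l^2/2|\le\beta A^3/12\qquad(|l|\le A).$$

Hence $\operatorname{logit}\Phi_L$ and $\operatorname{logit}\Phi_A$ differ by at most $\beta A^3/6$.

For $l\ge0$ we have $\int_l^\infty e^{-x^2/(2s^2)}dx\le s\sqrt{\pi/2}\,e^{-l^2/(2s^2)}$. By symmetry,

$$(\operatorname{logit}\Phi_A)'\ge\frac{\Phi_A'}{\min(\Phi_A,1-\Phi_A)}\ge\frac1{s\sqrt{\pi/2}}\ge\frac12 .$$

The quantile map $\psi=\Phi_L^{-1}\circ\Phi_A$ therefore satisfies $|\psi(l)-l|\le\beta A^3/3$. This is at most $\varepsilon$, because the hypothesis gives $A^2\le\varepsilon m^{1/3}/2$.

*Part (a), Step 2: The construction.* Let $G,G'\sim N(0,s^2)$ and $N_1,\dots,N_D\sim N(0,1)$ be independent. Put $\sigma_0^2=1+2s^2\le5$. The clean row

$$(G'+G+N_1,\ \ G'-G+N_2,\ \ \sigma_0N_3,\dots,\sigma_0N_D)$$

has law $N(0,\sigma_0^2I_D)$. If $|G|>A$, set all shifts to zero. Otherwise put $L=\psi(G)$ and make the following choices, independently of each other and of the $N_j$ given $(G,G')$.

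- Draw the replacement values of cells 1 and 2 from $\nu_{G'+G,\,L-G}$ and $\nu_{G'-G,\,G-L}$.
- Set $Z_3=0$.
- For $j\ge4$, set $Z_j=t$ with probability $p(L)/\varepsilon$, and $Z_j=0$ otherwise.

None of these choices depends on $B$. By (9), conditionally on $|G|\le A$ the observed row has the law (8) with $a=1$. The vector $U$ is $G'(e_1+e_2)$ plus independent $N(0,\operatorname{diag}(1+\varepsilon,1+\varepsilon,\sigma_0^2,\dots,\sigma_0^2))$ noise.

The event $|G|>A$ occurs in some row with probability at most $2ne^{-A^2/4}=0.02$. By Lemma 5.1 and (10), the error is at least $\Delta/(2\sqrt5)\ge\sqrt{\varepsilon m}/20$ with probability at least $0.455$. Dividing the data by $\sigma_0$ gives the claim at $N(0,I_q)$. ∎

**Corollary 5.3 (Minimax price of equivariance).** *Let $\varepsilon\le\varepsilon_0$ and $C$ be as in Corollary 4.2, and suppose*

$$C(D+\ln4)\le n\le\tfrac1{100}\exp\{\varepsilon(D-3)^{1/3}/8\}.$$

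*Define the risk of a location estimator as the supremum of the $3/4$-quantile of its error, over all normal $F$ and all $P\in\mathcal N_\varepsilon(F)$. The minimax risk among affine equivariant estimators has exact order $\sqrt{\varepsilon D}$, and $T_{\rm P}$ attains this order. The minimax risk among all estimators is $O(1)$. All constants depend only on $\varepsilon_0$.*

*Proof.* The first claim combines Corollary 4.2 with Theorem 5.2(a).

For the second, take the supremum defining $O$ only over slabs with $u\in\mathcal U$. Each such direction involves $k\le2$ cells, so Theorem 3.2 and Proposition 3.4 hold for it with $D$ replaced by $k$. Steps 1 and 2 in the proof of Theorem 4.1 use (S2) only for elementary directions. They therefore apply with $\Lambda=O(1)$, and the sampling argument of Corollary 4.2 is unchanged. ∎

## 6. Discussion

Propagation of cellwise outliers can ruin the median of almost every projection. It cannot do so without also inflating the scale of that projection. An estimator that standardises each direction by its own scale discounts the ruined directions, and is held in place by those that involve few cells. It never has to be told which directions these are.

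This is why the exponent $1/D$ in the familiar threshold $1-2^{-1/D}$ becomes $1/k$. The simplex differs from Euclidean space only because its simplest meaningful quantity, a log-ratio, involves two cells. The cost of not knowing the cells is a factor of order $\sqrt{\varepsilon D}$ in worst-case error. That factor is a sound reason to use the propagation directions when they are known.

### Assumptions and limitations

(a) **Independence of positions and values.** The independence of $B$ and $(Y,Z)$ cannot be dropped from Corollary 4.2. If $Z$ may depend on $B$, every row with a hit can be moved onto a distant hyperplane whose normal involves all cells. With probability at least $1-n(1-\varepsilon)^D$ this applies to all rows. Reflection in the hyperplane then fixes the sample, so every affine equivariant location estimate lies on it. This is the argument of Raymaekers and Rousseeuw (2024b) and Hubert et al. (2026).

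(b) **Clean rows.** Theorem 4.3 concerns functionals. Our argument for the Stahel–Donoho pair uses the clean rows, which have mass $(1-\varepsilon)^D$, and we claim no analogue of Corollary 4.2 for it. The experiment of Alqallaf et al. (2009) in which an implementation of this estimator failed had about nine clean rows in fifteen dimensions. Proposition 4.5 likewise carries no sample guarantee.

(c) **Computation and constants.** Exact projection estimators are expensive in high dimensions, and we give no efficient algorithm. The constant $C_0$ has not been optimised.

(d) **Remaining gaps.** On the simplex we do not know whether an equivariant estimator can exceed $1/3$ with $O(D)$ rows. Within the FICM, our upper and lower error bounds differ by a factor of order $\sqrt{\ln n}/\varepsilon$. Both lower bounds use dependent outlying values, so a smaller error may be possible in Templ's model.

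## Data Availability Statement

This work is theoretical and involves no data.
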